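\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\OldestR}{$\mathsf{Oldest}_\mathit{RND}$}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\arr}{\to(\omega)^{<\omega}}
\newcommand{\narr}{\not\to(\omega)^{<\omega}}
\newcommand{\be}{\begin{enumerate}}
\newcommand{\ee}{\end{enumerate}}
\newcommand{\bi}{\begin{itemize}}
\newcommand{\ei}{\end{itemize}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}

\title[The Robin Hood game and the first Erd\H{o}s cardinal]
{Constant historical memory in the Robin Hood game, and the first Erd\H{o}s cardinal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In the \emph{Robin Hood} game, the Sheriff adds $s(i)$ labelled bags to a cave
during day $i$, Robin takes $r(i)<s(i)$ bags away during the following night,
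and Robin's aim is that no bag stays forever.

Gasarch, Golub, and Srinivasan, and then Tsaban, analyzed natural random
strategies which ignore the labels. We consider arbitrary random strategies.
We prove in ZFC that if Robin can date the bags of the last $k$ days, for a
constant $k\ge 330$, then he has an almost-surely winning strategy for all $r$
and $s$ if, and only if, the number of available labels is smaller than every
$\omega$-Erd\H{o}s cardinal. In particular, he has one when the labels are real
numbers. From the first $\omega$-Erd\H{o}s cardinal on, and for $r=1$, no
strategy with constant historical memory wins almost surely unless uniform
random removal does.
\end{abstract}

\maketitle

\section{The Robin Hood game}\label{intro}

Fix an infinite set $A$ of \emph{labels}, and functions $r,s:\N\to\N$ with
$1\le r(i)<s(i)$. For $i=1,2,\dots$, two players move as follows.
\be
\item During day $i$, the \emph{Sheriff} adds to a cave $s(i)$ bags, which carry
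distinct labels from $A$ that have not been used before.
\item During night $i$, \emph{Robin} takes $r(i)$ bags out of the cave.
\ee
Robin wins when no bag stays in the cave forever. We identify bags with their
labels, and write
$$S(i)=\sum_{j\le i}s(j),\qquad L(i)=\sum_{j\le i}\bigl(s(j)-r(j)\bigr).$$

The game is of interest when Robin is forgetful. In the game $RH(r,s,k,A)$ of
Tsaban \cite{Ts}, he has \emph{historical memory} $k$. This means that on night
$i$ he knows $i$, the set of bags in the cave, and the day of arrival of each of
these bags which came after day $i-k$. The other bags are \emph{very old}.
A \emph{strategy} for Robin is any function from this information to probability
distributions on his legal moves. He uses fresh coins each night, and remembers
nothing else. The Sheriff knows Robin's strategy and all past moves.

A strategy is \emph{almost-surely winning} if it wins with probability $1$
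against each strategy of the Sheriff. In keeping with \cite{Ts}, it is
\emph{almost-surely losing} if for each $\eps>0$, the Sheriff can keep some
specified bag in the cave forever with probability at least $1-\eps$.

The game goes back to Gale. Ciesielski and Laver \cite{CL}, Scheepers \cite{Sc},
and Scheepers and Weiss \cite{SW} studied deterministic strategies with limited
information, where the set $A$ matters. For example, if $A$ is countable then
Robin needs no memory: he fixes an enumeration of $A$ and always takes the first
bags available. The work on random strategies concerns strategies which ignore
the labels. Gasarch, Golub, and Srinivasan \cite{GGS} proved that uniform random
removal wins almost surely exactly when
$$\sum_i\frac{r(i)}{L(i)+r(i)}=\infty.$$
Tsaban \cite{Ts} found the corresponding criterion for the strategy \OldestR{},
which takes the bags that are oldest as far as Robin can tell, and breaks ties at
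random. He showed that each additional day of memory makes this strategy win for
more pairs $(r,s)$, and conjectured that it is optimal among the strategies which
do not depend on $A$. With constant memory, both strategies already fail for
$r(i)=1$ and $s(i)=i+1$.

This leaves the question of when \emph{some} random strategy wins. The answer
involves a large cardinal. Recall that $\kappa\arr$ means that for each
$f:[\kappa]^{<\omega}\to\{0,1\}$ there is an infinite $H\subseteq\kappa$ such that
$f$ is constant on $[H]^n$ for each $n$. The least such $\kappa$, if there is one,
is the first \emph{$\omega$-Erd\H{o}s cardinal} $\kappa(\omega)$. It is strongly
inaccessible, so ZFC does not prove that it exists.

\begin{thm}\label{main}
Let $A$ be an infinite set.
\be
\item If $|A|\narr$ and $k\ge330$, then for all $r$ and $s$, Robin has an
almost-surely winning strategy in $RH(r,s,k,A)$.
\item If $|A|\arr$, $r\equiv1$, and $\sum 1/L(i)<\infty$, then for each $k$,
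every strategy for Robin in $RH(1,s,k,A)$ is almost-surely losing.
\ee
\end{thm}

Together with the criterion of \cite{GGS}, this settles the case of one bag per
night when $k\ge330$.

\begin{cor}
For $k\ge330$, Robin has an almost-surely winning strategy in $RH(1,s,k,A)$ if,
and only if, $\sum1/L(i)=\infty$ or $|A|\narr$.
\end{cor}

Thus, for $A=[0,1]$, a fixed number of days of memory and one bag per night
suffice, however fast the cave grows. Below $\kappa(\omega)$, the hierarchy of
\cite{Ts} stops after finitely many levels once all strategies are admitted, and
the restriction in Tsaban's conjecture cannot be dropped. From $\kappa(\omega)$
on, for $r\equiv1$ and constant memory, \OldestR{} wins almost surely whenever any
strategy does, since it removes each very old bag with probability at least
$1/(L(i)+1)$ on night $i$. Our winning strategy uses the axiom of choice, and we
have not tried to optimize the number $330$.

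The proof of (1) starts from a simple observation, which we regard as folklore.
If Robin could remember a single label, he could sweep the cave downwards along a
well-ordering of $A$, and every sweep would end. In Section \ref{write} we show
that he can write an approximate position into the set of old bags, and keep it
legible as this set grows, with a bounded number of removals. In Section
\ref{small} we use randomness to make up for the imprecision, and for the damage
done by the writing. Part (2) is proved in Section \ref{large}. Section
\ref{nomem} shows that (1) fails for $k=0$ whenever $A$ is uncountable.

Our set-theoretic tool for (1) is Silver's characterization of $\kappa(\omega)$
\cite{Si}. It also underlies the appearance of this cardinal as a dividing line
for labelled trees and for absolutely rigid systems \cite{Sh,ES}.

\section{Writing a number in the cave}\label{write}

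In this section and the next, the labels are the ordinals below an infinite
cardinal $\kappa$ with $\kappa\narr$. We include a proof of the form of Silver's
theorem which we need.

\begin{lem}[Silver \cite{Si}]\label{silver}
There is a coloring $c:[\kappa]^{<\omega}\to\{0,1\}$ such that for each sequence
$x_0<x_1<\cdots$ in $\kappa$, there is $n\ge1$ with
$c(\{x_0,\dots,x_{n-1}\})\ne c(\{x_1,\dots,x_n\})$.
\end{lem}
\begin{proof}
Let $f$ witness $\kappa\narr$, and consider $(V_{\kappa+\omega},\in)$ with a
constant for $f$ and a predicate for a well-ordering. List its formulas as
$\varphi_n(v_1,\dots,v_n)$, $n\ge1$, and color each increasing $n$-tuple by the
truth value of $\varphi_n$.

Suppose that $x_0<x_1<\cdots$ is a counterexample. Then $x_l\mapsto x_{l+1}$
extends to an elementary embedding $j$ of the Skolem hull $M$ of this sequence
into itself. Let $\alpha_0\le x_0$ be the least ordinal moved by $j$, and let
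$\alpha_l=j^l(\alpha_0)$. This is an increasing sequence in $\kappa$. For each
finite $E\subseteq\omega$, the equality
$$f(T\cup\{\alpha_e:e\in E\})=f(T\cup\{\alpha_{e+1}:e\in E\})$$
holds for all finite $T\subseteq\alpha_0$ in $M$, since $j$ fixes them.
By elementarity it holds for all finite $T\subseteq\alpha_0$. Applying $j^l$, it
holds whenever $T\subseteq\alpha_l$ and $\min E\ge l$. Thus, shifting a final
segment of the indices of a finite set of $\alpha_l$'s does not change its value
under $f$. Every set of $n$ indices is obtained from $\{0,\dots,n-1\}$ by such
shifts, which contradicts the choice of $f$.
\end{proof}

Fix this coloring. The letters $X,Y,P,Q$ denote finite subsets of $\kappa$.
We write $X_{<\mu}$ and $X_{\ge\mu}$ for the two parts into which an ordinal $\mu$
divides $X$, and $X<Y$ if all of $X$ is below all of $Y$. Sets $X_1<X_2<\cdots$
are \emph{successive}. An \emph{interval} of $X$ is a set of consecutive elements
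of $X$.

A set is \emph{$n$-mixed} if it has $n$-element subsets of both colors. For
$a\in\{0,1\}$ and $n\ge1$, an \emph{$a$-piece of order $n$} is a set of size
$2n+a$ whose lowest $n$ elements form a set of color $a$, and whose next $n$
elements form a set of color $1-a$. Pieces of order $n$ are $n$-mixed, and the
union of three successive $n$-mixed sets includes pieces of order $n$ of both
kinds. Put
$$h_1(n)=6^n,\qquad h_0(n)=3h_1(n)\Bigl(2+3\sum_{m<n}h_0(m)\Bigr).$$
An \emph{$a$-block of order $n$} is a union of $h_a(n)$ successive $a$-pieces of
order $n$. The \emph{weight} $w(X)$ is the largest number of successive
$0$-blocks, of any orders, included in $X$. Deleting one element lowers the
weight by $0$ or $1$, and
\begin{equation}\label{add}
w(X)+w(Y)\le w(X\cup Y)\le w(X)+w(Y)+1\qquad\text{when }X<Y.
\end{equation}

Scan $X$ upwards. Its first \emph{$a$-span} is its shortest initial segment which
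includes an $a$-block. Remove this span and repeat, until the remainder includes
no $a$-block. The number of $0$-spans is $w(X)$. The element of a span which is
scanned last is its \emph{end}. In each $a$-span select an $a$-block of least
size, breaking ties lexicographically. The other elements of the span are
\emph{$a$-spare}. Deleting $a$-spare elements changes neither the ends of the
$a$-spans nor their selected blocks.

Robin will write by deleting spare elements. The two kinds of blocks are designed
so that there are always some.

\begin{lem}\label{spare}
A $0$-span of $X$ with no $0$-spare element includes a $1$-span of $X$ with at
least two $1$-spare elements.
\end{lem}
\begin{proof}
Such a span $B$ is a $0$-block of some order $n$, and includes no $0$-block of
smaller order. Divide $B$ into $2+3\sum_{m<n}h_0(m)$ intervals, each consisting
of $3h_1(n)$ of its pieces. Each of these intervals includes a $1$-block, and
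therefore contains the end of a $1$-span. It follows that $B$ includes more than
$3\sum_{m<n}h_0(m)$ whole $1$-spans, each of size less than $12nh_1(n)$.

These spans are too small to include a $1$-block of order greater than $n$. For
each $m<n$, fewer than $3h_0(m)$ of their selected blocks have order $m$, since
otherwise $B$ would include a $0$-block of order $m$. So one of them has a
selected block of order $n$.

Suppose that this span has at most one $1$-spare element. As $h_1(n)\ge4n+1$,
some $2n$ consecutive pieces of its block together form an interval of $X$. The
positions in $B$ at which these pieces begin form an arithmetic progression with
difference $2n+1$, and so take all residues modulo $2n$. Thus a $1$-piece begins
where a $0$-piece of $B$ begins, and the same $n$ elements have both colors.
\end{proof}

Call a $1$-span \emph{rich} if it has at least two $1$-spare elements. We define
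three \emph{rulers}, each of which designates some elements of $X$ as
\emph{ticks}.
\bi
\item The ticks of ruler $0$ are the ends of the second, fourth, sixth, etc.\
$0$-spans.
\item The ticks of ruler $1$ are the ends of the rich spans.
\item The ticks of ruler $2$ are the ends of the rich spans and, for each rich
span, the end of the next $1$-span which has a $1$-spare element, if there is one.
\ei
The $j$th \emph{cell} of a ruler consists of the elements of $X$ after tick $j-1$,
up to and including tick $j$. The ticks of an initial segment of $X$ are the ticks
of $X$ which lie in that segment.

\begin{lem}\label{ruler}
Assume that $Z\ge15$ and $w(X)\ge2Z$. Then some ruler has at least $Z$ ticks in
$X$ and admits a set $F\subseteq X$ such that:
\be
\item $|F|\ge Z/20$, and the elements of $F$ lie in distinct cells among the
first $Z$;
\item deleting any subset of $F$ leaves the ticks of this ruler unchanged.
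\ee
\end{lem}
\begin{proof}
If at least half of the first $Z$ cells of ruler $0$ contain a $0$-spare element,
take one such element from each of them. Otherwise, more than $Z$ of the
$0$-spans have no $0$-spare element, and by Lemma \ref{spare} there are at least
$Z$ rich spans. For the rest of the proof, spare means $1$-spare.

Call a cell of ruler $1$ \emph{loose} if it has at least three spare elements.
From a loose cell we can delete a spare element without changing which spans are
rich. So ruler $1$ works if at least $Z/20$ of its first $Z$ cells are loose.

Suppose not. Among the first $\lfloor Z/2\rfloor$ cells of ruler $1$ there are at
least $\lfloor Z/6\rfloor-Z/20\ge Z/20$ disjoint triples of consecutive cells,
none of them loose. Each of these cells has exactly two spare elements, both in
its rich span. Let $F$ contain one spare element from the middle cell of each
triple. When this element is deleted, its span is no longer rich, but it is still
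the next span with a spare element after a rich span. The following span with a
spare element remains rich. Hence the ticks of ruler $2$ do not change. Finally,
the end of the $j$th rich span is among the first $2j$ ticks of ruler $2$, so (1)
holds for this ruler.
\end{proof}

The reader of a message will not know $F$. This is the situation of coding for a
memory with defective cells \cite{KT}, and a random code deals with it.

\begin{lem}\label{code}
There is $Z_0\ge15$ such that for each $Z\ge Z_0$, some function
$f_Z:\{0,1\}^Z\to\{0,\dots,6Z\}$ has the following property. Given a vector $v$,
a set $T$ of at least $Z/20$ coordinates, and $m\in\{0,\dots,6Z\}$, one can flip
three coordinates of $v$ in $T$ so as to obtain a vector $v'$ with $f_Z(v')=m$.
\end{lem}
\begin{proof}
A uniformly random function fails with probability at most
$$4^Z(6Z+1)\exp\left(-\binom{\lceil Z/20\rceil}{3}\Big/(6Z+1)\right),$$
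which tends to $0$.
\end{proof}

If $Z\ge Z_0$ and a ruler has at least $Z$ ticks in $X$, apply $f_Z$ to the
parities of the sizes of its first $Z$ cells. We call the result a \emph{lower
$Z$-value} of $X$. A lower $Z$-value of an initial segment of $X$ is also one of
$X$. \emph{Upper $Z$-values} are defined in the same way, with the same pieces and
blocks, by scanning $X$ downwards. The proofs above do not depend on the direction
of the scan, so Lemmas \ref{ruler} and \ref{code} give the following.

\begin{cor}\label{three}
Assume that $Z\ge Z_0$, $w(X)\ge2Z$, and $0\le m\le6Z$. By deleting three elements
of $X$ one can make $m$ a lower $Z$-value. The same holds for upper $Z$-values.
\end{cor}

A \emph{key} consists of a direction, a ruler, and a number $e\in\{0,\dots,4\}$.
It \emph{reads} in $X$ the corresponding $Z$-value for
$Z=\lfloor w(X)/5\rfloor+e$, when this is defined. We add one key which always
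reads $0$, so there are $31$ keys. A number is \emph{legible} in $X$ if some key
reads it there.

Robin removes only one bag at a time, and must not lose the old message while he
writes a new one. He will therefore keep two copies. The number $0$ is
\emph{stored} in every set. A number $m$ with $1\le m\le w(X)$ is \emph{stored} in
$X$ if there are $Z\ge Z_0$ and $\mu$ such that
\bi
\item $Z-2\le\lfloor w(X)/5\rfloor\le Z$, and $w(X_{<\mu}),w(X_{\ge\mu})>2Z$;
\item $m$ is a lower $Z$-value of $X_{<\mu}$ and an upper $Z$-value of
$X_{\ge\mu}$.
\ei
Put $C=5Z_0+100$.

\begin{prop}\label{transfer}
Assume that $m$ is stored in $P$, $w(P)\ge C$, $z\in P\subseteq Q$, and
$1\le m'\le w(Q)-10$. Then there are sets
$$Q\setminus\{z\}=Q^1\supseteq Q^2\supseteq\dots\supseteq Q^{10},$$
each obtained from the previous one by deleting at most one element, such that,
writing $P^t=P\cap Q^t$:
\be
\item[(a)] $m$ is legible in $P^t$ for $1\le t\le6$;
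\item[(b)] $m'$ is legible in $Q^t$ for $7\le t\le10$, and is stored in $Q^{10}$.
\ee
\end{prop}
\begin{proof}
Assume first that $m\ge1$, with witnesses $Z$ and $\mu$. The deletion of $z$
affects only one of $P_{<\mu}$ and $P_{\ge\mu}$, and leaves it with weight at
least $2Z$. Since $m\le w(P)\le6Z$, three further deletions in that part restore
its value $m$, by Corollary \ref{three}. This defines $Q^2,Q^3,Q^4$. Both parts of
$P^4$ now have the value $m$.

Let $Z'=\lfloor w(Q^4)/5\rfloor$. Then $Z'\ge Z_0$ and $m'\le6Z'$. Choose $\mu'$
such that $Q^4_{<\mu'}$ and $Q^4_{\ge\mu'}$ both have weight at least
$\lfloor5Z'/2\rfloor\ge2Z'+4$. With three deletions in each, make $m'$ a lower
$Z'$-value of the former and an upper $Z'$-value of the latter. Treat the upper
part first if $\mu'\ge\mu$, and the lower part first otherwise. Then the first
three of these deletions leave one of $P^4_{<\mu}$ and $P^4_{\ge\mu}$ untouched,
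and the last three leave the new copy of $m'$ untouched.

Six deletions lower $\lfloor w/5\rfloor$ by at most $2$. So the keys provide the
right values of $Z$ and $Z'$ throughout, and $Z',\mu'$ witness that $m'$ is stored
in $Q^{10}$.

If $m=0$, take $Q^4=Q^1$ and write the two copies of $m'$ in either order.
\end{proof}

\section{Small sets of labels}\label{small}

We now prove Theorem \ref{main}(1). It suffices to consider $k=330$.

Divide the days into \emph{rounds} of $110$ days, and each round into ten
\emph{steps} of $11$ days. Among the bags present at the beginning of round $j$,
let $P_j$ consist of those which arrived in rounds up to $j-3$, and $Q_j$ of those
which arrived in rounds up to $j-2$. Throughout round $j$, Robin can recognize
what remains of $P_j$ and of $Q_j$. What remains of $Q_j$ at the end of the round
is $P_{j+1}$.

\begin{lem}\label{symbol}
With historical memory $330$, Robin can follow any rule of the following form.
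In each step he removes at most one bag of $Q_j$ and records one of $32$ symbols.
The joint distribution of the bag and the symbol depends on the number of the
step, on what remains of $P_j$ and $Q_j$, and on the symbol recorded in the
previous step.
\end{lem}
\begin{proof}
Since $r(i)<s(i)$, Robin can take all bags of night $i$ from the arrivals of day
$i$, and at least one of these remains. He does so, with two exceptions.

The first ten nights of a step form five pairs $(i,i+1)$, one for each bit of the
symbol. To record the bit $1$, he takes one of the bags of night $i+1$ from the
arrivals of day $i$. The bit can then be read, for the rest of this round and all
of the next, from the number of remaining bags of day $i$. He draws each bit
conditionally on the earlier bits of the symbol.

On the eleventh night he draws the bag of $Q_j$, if any, conditionally on the
whole symbol, and makes it one of the bags taken that night.
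\end{proof}

Our symbols are the $31$ keys and the word \emph{idle}. At the beginning of round
$j$, a number $m_j$ will be stored in $P_j$. The last symbol will be a key which
reads it or, possibly when $m_j=0$, the word idle. We start with $m_1=0$.

The number $m_j$ describes a position. Let $d_X(\lambda)=w(X_{\ge\lambda})$. As
$\lambda$ descends through $X$, this takes each of the values $1,\dots,w(X)$. If
$m_j\ge1$, let $\gamma_j$ be the largest $\lambda\in P_j$ with
$d_{P_j}(\lambda)=m_j$. If $m_j=0$, let $\gamma_j=\kappa$.

\subsection*{The strategy}
Fix a round, and write $P,Q,m$ for $P_j,Q_j,m_j$. Let $P^t,Q^t$ be what remains of
$P,Q$ after step $t$. In step $1$, unless $P$ is empty, Robin removes a random bag
$z\in P$, whose distribution is specified below. The rest of the round is
deterministic.

If $w(P)<m+C$, the round is \emph{final}. Robin removes no other bag of $Q$ and
records idle in all ten steps, and $m_{j+1}=0$.

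Otherwise, he aims at a number $m'\ge1$ and a sequence of deletions satisfying (a)
and (b) of Proposition \ref{transfer}, as well as
\be
\item[(c)] for some $\lambda$, $|d_{P^7}(\lambda)-(m+50)|\le7$ and
$|d_{Q^7}(\lambda)-m'|\le7$.
\ee
These exist for every $z$. Indeed, take $\lambda$ with $d_P(\lambda)=m+50$, and
let $m'=d_Q(\lambda)$. By \eqref{add}, $w(P_{<\lambda})\ge49$, and therefore
$50\le m'\le w(Q)-49$. Proposition \ref{transfer} applies, and (c) follows since
at most seven bags are removed in the first seven steps.

In step $1$, Robin records a key which reads $m$ in $P^1$. In step $t$, for
$2\le t\le7$, he reads $m$, and chooses by a fixed rule some $m'$ and
$Q^t,\dots,Q^{10}$ which satisfy the remaining requirements in (a), (b), and (c).
He passes to $Q^t$, and records a key which reads $m$ in $P^t$ if $t\le6$, or $m'$
in $Q^7$ if $t=7$. In step $t\ge8$, he reads $m'$, chooses $Q^t,\dots,Q^{10}$ which
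satisfy the remaining requirements in (b), passes to $Q^t$, and records a key which
reads $m'$ there. He need not remember his previous choice: its tail shows that a
choice is again possible. At the end, $m_{j+1}=m'$ is stored in $Q^{10}=P_{j+1}$.

It remains to specify the distribution of $z$. Let $Y(z)$ be the set of all bags
of $P$ which are removed in this round if it begins with $z$. Then
$1\le|Y(z)|\le10$. The \emph{zone} of the round is the interval
$$I=\{y\in P: m\le d_P(y)\le m+C\}.$$
Call $y_0\in P$ an \emph{$n$-mark} if it has fewer than $n$ successors in $P$, or
if its first $n$ successors $y_1<\dots<y_n$ satisfy
$c(\{y_0,\dots,y_{n-1}\})\ne c(\{y_1,\dots,y_n\})$.

Robin aims at the marks in the zone. A bag might avoid being a mark because Robin
keeps removing its successors, so he must also aim just below every bag which he
removes. This requirement is circular, and we meet it with a stationary
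distribution, a device familiar from \cite{HS}. Consider the following Markov chain
on $P$. From the state $z$, choose $n\ge1$ with probability $2^{-n}$ and toss a
fair coin. On heads, move to a uniformly random $n$-mark in $I$. On tails, choose
$y\in Y(z)$ uniformly and move to its $n$th predecessor in $P$. If the required
element does not exist, stay at $z$. Robin draws $z$ from a stationary distribution
$\pi$ of this chain, chosen as a function of $P,Q,m$.

\subsection*{Why the strategy wins}
Let $B_n=3(n+1)h_0(n)(C+2)$.

\begin{lem}\label{sweep}
In every play according to this strategy:
\be
\item each zone contains fewer than $B_n$ $n$-marks;
\item a bag which is never removed belongs to the zone in infinitely many rounds.
\ee
\end{lem}
\begin{proof}
(1) If $I$ is nonempty, the part of $P$ above it has weight at least $m-1$, so
$w(I)\le C+1$ by \eqref{add}. Suppose that $I$ contains $B_n$ $n$-marks, and divide
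them into successive groups of size $n+1$. The first mark of each group, together
with its first $n$ successors in $P$, is an $n$-mixed subset of $I$. These
$3h_0(n)(C+2)$ sets are successive, so $w(I)\ge C+2$, a contradiction.

(2) Consider a round $j$ which is not final, and let $\lambda$ be as in (c). Then
$$|d_P(\lambda)-(m+50)|\le14,\qquad
|d_{Q^{10}}(\lambda)-d_{Q^{10}}(\gamma_{j+1})|\le10.$$
Let $T$ be the interval of ordinals between $\lambda$ and $\gamma_{j+1}$, including
only the smaller endpoint. By \eqref{add}, $w(Q^{10}\cap T)\le10$. Hence
$w(P\cap T)\le20$, and $|d_P(\gamma_{j+1})-d_P(\lambda)|\le21$. Consequently,
\begin{equation}\label{progress}
m<d_P(\gamma_{j+1})\le m+85.
\end{equation}
As $d_P(\gamma_j)=m$, we have $\gamma_{j+1}<\gamma_j$. Since the $\gamma_j$ are
ordinals, infinitely many rounds are final.

Call the rounds after one final round, up to and including the next one, a
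\emph{sweep}. A bag $x$ which is never removed belongs to $P_j$ throughout each
sufficiently late sweep. The sweep starts with $\gamma_j=\kappa$, so it has a last
round $j$ with $\gamma_j\ge x$. In this round $d_P(x)\ge m$. If the round is final,
then $d_P(x)\le w(P)<m+C$. If not, then $\gamma_{j+1}<x$, and $d_P(x)\le m+85$ by
\eqref{progress}. In both cases, $x\in I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Fix a strategy for the Sheriff. Robin has finitely many choices each night, so only
countably many labels occur in all possible plays. It therefore suffices to fix a
label $x$, and show that the probability that it enters the cave and stays forever
is $0$.

Let $\pi_j$ be the distribution used in round $j$, with $\pi_j(x)=0$ if
$x\notin P_j$. It is determined by the play before that round. By stationarity and
Lemma \ref{sweep}(1),
\begin{equation}\label{hit}
\pi_j(x)\ge2^{-n-1}/B_n\quad\text{if $x$ is an $n$-mark in the zone of round $j$.}
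\end{equation}
If $x\in P_j$ has an $n$th successor $x^n_j$ in $P_j$, then stationarity also gives
\begin{equation}\label{near}
\pi_j(x)\ge\frac{2^{-n}}{20}\,\pi_j\{z:x^n_j\in Y(z)\}.
\end{equation}
When there is no such successor, put $x^n_j=\kappa$.

We use L\'evy's form of the Borel--Cantelli lemma: almost surely, infinitely many
events of an adapted sequence occur exactly when the sum of their conditional
probabilities given the past diverges. The bag $x$ is removed at most once, so
almost surely $\sum_j\pi_j(x)<\infty$. By \eqref{near}, almost surely for each $n$
there are only finitely many rounds $j$ in which $x^n_j$ is removed.

Consider a play with these two properties, in which $x$ stays forever. If none of
the first $n$ successors of $x$ is removed in round $j$, then $x^n_{j+1}\le x^n_j$.
So for each $n$, the ordinals $x^n_j$ are eventually nonincreasing, and hence
eventually equal to some $x^n$. Either some $x^n$ is $\kappa$, or Lemma
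\ref{silver} applies to the sequence $x<x^1<x^2<\cdots$. In both cases there is a
fixed $n$ such that $x$ is an $n$-mark of $P_j$ for all large $j$. By Lemma
\ref{sweep}(2) and \eqref{hit}, $\sum_j\pi_j(x)=\infty$. This is a contradiction.
\end{proof}

\section{Large sets of labels}\label{large}

In this section $\kappa\arr$ and $r\equiv1$. The Sheriff will use labels among which
Robin sees little more than their order. The bag which he protects needs many bags on
both sides, so an indiscernible sequence of type $\omega$ is not enough. We first
extend such a sequence downwards, at the price of a slowly growing set of exceptions.
The minimality argument in the proof is a standard one for Erd\H{o}s cardinals.

\begin{lem}\label{indisc}
For each $i\in\N$, let $\Phi_i$ be a finite set of finitary relations on $\kappa$. Let
$g:\N\to\N\cup\{0\}$ tend to infinity. Then there are ordinals
$$y_1<y_2<\dots<x_0<x_1<\cdots$$
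below $\kappa$ such that for each $i$ and each $R\in\Phi_i$, the truth value of $R$ on
an increasing tuple of these ordinals depends only on which of $y_1,\dots,y_{g(i)}$
occur in the tuple.
\end{lem}
\begin{proof}
Expand $(\kappa,<)$ by the given relations and by Skolem functions. The language is
countable, so coloring $n$-tuples by the $n$th formula yields an infinite increasing
sequence of indiscernibles $(x_l)$. Choose one with $x_0$ minimal. Let $B$ be the set
of elements of its Skolem hull which are below $x_0$.

If $t(x_0,\dots,x_m)\in B$, then the values of the term $t$ on consecutive disjoint
$(m+1)$-tuples of $x_l$'s form an indiscernible sequence. It cannot decrease, and it
cannot increase by the minimality of $x_0$. So it is constant. Each element of $B$ is
thus the value of a term on arbitrarily late $x_l$'s, and therefore $(x_l)$ is
indiscernible over $B$.

We choose $y_j\in B$ recursively, above the earlier ones, so that
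\begin{equation}\label{shift}
R(\bar y,y_j,x_0,\dots,x_{m-1})\iff R(\bar y,x_0,\dots,x_m)
\end{equation}
whenever $R\in\Phi_i$, $g(i)<j$, $\bar y$ is an increasing tuple from
$y_1,\dots,y_{j-1}$, and $m$ fits the arity of $R$. These are finitely many conditions,
whose right-hand sides we regard as fixed truth values. If each $x_l$ on the left is
replaced by $x_{l+1}$, they have a solution above $y_1,\dots,y_{j-1}$ and below $x_1$,
namely $x_0$. By indiscernibility over $B$, the original conditions have a solution
above $y_1,\dots,y_{j-1}$ and below $x_0$. There is one in the Skolem hull, and so in
$B$.

Given $R\in\Phi_i$ and an increasing tuple, \eqref{shift} and indiscernibility over $B$
allow us to exchange its $y_j$'s with $j>g(i)$ for $x_l$'s, one at a time, starting
with the largest.
\end{proof}

Let $N_i=L(i)+1$ be the number of bags which Robin finds in the cave on night $i$. Then
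$N_i-N_{i-1}=s(i)-1\ge1$. From now on, assume that $\sum1/N_i<\infty$. In particular,
$s$ is unbounded.

\begin{lem}\label{pot}
$\displaystyle\liminf_{t\to\infty}\sum_{i\ge t}\frac1{N_i-N_{t-1}}=0$.
\end{lem}
\begin{proof}
Let $F(u)=\sum_{N_i>u}1/(N_i-u)$. If $N_{t-1}\le u<N_t$, then the sum in the statement
is at most $F(u)$. Let $\nu(U)$ be the number of $i$ with $N_i\le U$. The average of
$F(u)$ over the integers $U\le u<2U$ is at most
$$\frac{\nu(4U)(1+\ln4U)}{U}+\sum_{N_i>4U}\frac2{N_i}.$$
The second term tends to $0$. Since $\sum_j\nu(2^j)2^{-j}\le\sum_i2/N_i<\infty$, we have
$\liminf_j j\nu(2^j)2^{-j}=0$. So the first term tends to $0$ along a subsequence.
\end{proof}

We now prove Theorem \ref{main}(2). Fix $k\ge1$, a strategy for Robin, and $0<\eps<1$.
The \emph{rank} of a bag is its position, from below, among the bags in the cave.

The Sheriff will protect the bag $x=x_0$. He divides each day's bags at random between
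the top of the cave and a fixed rank below $x$. Robin soon forgets these divisions, and
so loses track of the rank of $x$. Since the labels are well-ordered, the fixed rank
must be moved up from time to time. To prepare the move, the Sheriff puts a group of bags
immediately below $x$, and hides it among many other groups.

\subsection*{The schedule}
Let
$$K=4^k(3k+1)^k,\qquad \eta_n=\frac{2^{-n}\eps}{96(k+1)K},\qquad
G_n=\lceil1/\eta_n\rceil\qquad(n\ge0).$$
Choose days $t_0<t_0^*<t_1<t_1^*<\cdots$, in this order, with $t_0$ and all consecutive
differences greater than $2k+2$. Writing $D_n=S(t_n)+1$, we require that
\begin{gather}
\sum_{i\ge t_n}\frac1{N_i-N_{t_n-1}}\le\eta_n,\qquad
\sum_{i\ge t_n^*}\frac{G_n}{N_i-N_{t_n-1}}\le\eta_n,\label{sched1}\\
s(t_n^*)>G_n^3,\qquad N_{t_n^*-2k-1}-N_{t_n-1}\ge2G_n^3D_n.\label{sched2}
\end{gather}
Lemma \ref{pot} provides $t_n$, and any sufficiently late day on which $s$ exceeds
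$G_n^3$ can serve as $t_n^*$. \emph{Phase $n$} consists of the days $t_n\le i<t_{n+1}$,
and $t_n^*$ is its \emph{decoy day}.

For each phase $n$, the Sheriff draws fair bits $\xi^n_0,\xi^n_1,\dots$, a uniform
$q_n\in\{1,\dots,G_n^2\}$, and a uniform $e_n\in\{1,\dots,G_n-1\}$, all independently. Let
$$H_n(u)=\sum_{v=1}^u\xi^n_{\lfloor\log_2v\rfloor}.$$
For $t_n-1\le i<t_{n+1}$, let $u^n_i=N_i-N_{t_n-1}$ if $i<t_n^*$, and
$u^n_i=N_i-N_{t_n-1}-G_n^3$ otherwise. By \eqref{sched2}, these numbers are nondecreasing
and $u^n_i\ge(N_i-N_{t_n-1})/2$. Starting from $p_{t_0-1}=N_{t_0-1}-1$, define for $i$ in
phase $n$
$$\Delta_i=H_n(u^n_i)-H_n(u^n_{i-1}),\qquad
p_i=\begin{cases}p_{i-1}+\Delta_i&i\ne t_n^*,\\
p_{i-1}+\Delta_i+q_nG_n&i=t_n^*.\end{cases}$$
Then $0\le p_i-p_{i-1}\le N_i-N_{i-1}$, so $p_i\le N_i-1$. Finally, let $\rho_0=1$ and
$\rho_{n+1}=p_{t_{n+1}-1}-e_n$. None of these numbers depends on Robin's moves.

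\subsection*{The moves}
We first say where the new bags go in the order, and assign their labels afterwards. On
night $i\ge t_0$, Robin will find exactly $p_i$ bags below $x$.

Up to and including day $t_0$, all new bags go on top. On day $t_0$, the
$(\Delta_{t_0}+1)$st of them is $x$. On a later day $i$, in phase $n$, let $\beta_i=1$ if
the bag removed on the previous night was below $x$, and $\beta_i=0$ otherwise. The
Sheriff does the following.
\be
\item He inserts $\Delta_i+\beta_i$ bags immediately above the bag of rank $\rho_n$.
\item If $i=t_n^*$, he lets $\alpha_n=p_{i-1}+\Delta_i-q_nD_n$, and inserts a group of
$G_n$ bags immediately above each of the bags which now have ranks $\alpha_n+jD_n$,
$1\le j\le G_n^2$. Group number $q_n$ is immediately below $x$.
\item He puts the rest of the day's bags on top.
\ee
The first two items use at most $s(i)$ bags. The Sheriff \emph{gives up}, and plays
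arbitrarily from then on, as soon as one of the following happens.
\bi
\item[(F1)] Robin removes $x$ or, on a night $i$ with $t_n^*\le i<t_{n+1}$, one of the
$G_n$ bags immediately below $x$.
\item[(F2)] At the beginning of day $i=t_n^*$, one of the nonnegative numbers
$p_{i-1}-\rho_n$ and $N_{i-1}-1-p_{i-1}$ is smaller than $G_n^2D_n$.
\ei
Until then, all ranks mentioned in the moves exist, and all insertions of phase $n$ are
above the bag of rank $\rho_n$, which is below $x$.

The labels come from a sequence as in Lemma \ref{indisc}, to be specified below. Bags below
$x$, including those which arrive before it, receive labels $y_j$. Bags above $x$ receive
labels $x_j$. Insert the bags one at a time, each group in increasing order. Suppose that
on day $i$ a bag goes on top or immediately below $x$, and let $n$ be minimal with
$i\le t_n$. The index of its label exceeds by $2^{S(t_{n+1})}$ the largest index used so
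far on that side of $x$ (or $0$, if there is none). We say that this \emph{opens a gap}.
Any other bag receives the index halfway between that of its predecessor in the cave and
the next index already used.

To see that these indices are integers, it suffices to check that a gap opened by day $t_n$
receives no bag from day $t_{n+1}$ on.

Above $x$, every bag inserted after day $t_n$ is higher than all labels used by day $t_n$.
This follows by induction. Such a bag either goes on top, or has more than $S(t_n)$ bags
$\ge x$ below it, and one of these arrived after day $t_n$.

Below $x$, let $\lambda_n$ be the lowest label in group $q_n$ of day $t_n^*$. It exceeds all
labels $y_j$ used earlier. By (F1), on night $t_{n+1}-1$ the $G_n$ bags immediately below $x$
are all $\ge\lambda_n$, and the bag of rank $\rho_{n+1}$ is among them. Removals can only
raise the label at this rank. So all insertions of phase $n+1$ are above $\lambda_n$. The
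same holds for later phases, since the $\lambda_n$ increase.

\subsection*{What can be guessed}
The \emph{record} of a day $i>t_0$ in phase $n$ is the pair $(\rho_n,\Delta_i)$, together with
$\alpha_n$ if $i=t_n^*$. The days $i\le t_0$ have an empty record. The record and $\beta_i$
determine the ranks of the day's new bags. For $i\ge t_0$, let $\sigma_i$ be the list of
records of the days $i-2k,\dots,i$, and let
$$\Gamma_i=\max_f\Pr\bigl[p_i=f(\sigma_i)\bigr],$$
where $f$ ranges over all functions. Put $\Gamma'_i=(G_n+1)\Gamma_i$ if $t_n^*\le i<t_{n+1}$
for some $n$, and $\Gamma'_i=\Gamma_i$ otherwise.

\begin{lem}\label{guess}
$\sum_{i\ge t_0}\Gamma'_i\le\eps/(2K)$, and (F2) occurs with probability at most $\eps$.
\end{lem}
\begin{proof}
For a day $j$ of phase $n$, take $\ell$ with $2^\ell\le u^n_j+1<2^{\ell+1}$, and call
$U=\sum_{a<\ell}\xi^n_a2^a$ the \emph{number hidden by day $j$}. It is uniform on $2^\ell$
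values, and $2^\ell>u^n_j/2$. Fix all of the Sheriff's random choices except for the bits of
$U$. Then $\rho_n$ and all $\Delta_i$ with $i>j$ are fixed, and for each $i\ge j$, $p_i$ is
$U$ plus a constant.

Let $U_n$ be the number hidden by day $t_n^*-2k-1$. By \eqref{sched2}, it is uniform on
$M_n\ge G_n^3D_n$ values. Given the other choices, at most $2G_n^2D_n$ of these values cause
(F2) in phase $n$. So (F2) has probability at most $\sum_n2/G_n\le\eps$.

Now let $i$ be in phase $n$. There are three cases.

\emph{Case 1: $t_n^*\le i\le t_n^*+2k$.} Fix all choices except $U_n$ and $q_n$. Then $\sigma_i$
is a function of $U_n-q_nD_n$, which takes at most $M_n+G_n^2D_n\le2M_n$ values. Also, $p_i$ is
$U_n+q_nG_n$ plus a constant. For each value of $U_n-q_nD_n$, a guess is therefore correct for
at most one of the $M_nG_n^2$ equally likely pairs $(U_n,q_n)$. So $\Gamma_i\le2/G_n^2$, and
$\Gamma'_i\le4\eta_n$.

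\emph{Case 2: $t_n\le i\le t_n+2k$.} If $n\ge1$, fix all choices except $U_{n-1}$ and $e_{n-1}$.
None of the days $i-2k,\dots,i$ is a decoy day, so $\sigma_i$ is a function of
$U_{n-1}-e_{n-1}$, while $p_i$ is $U_{n-1}$ plus a constant. Counting as in Case 1, we get
$\Gamma'_i\le2/(G_{n-1}-1)\le8\eta_n$. If $n=0$, vary only the number hidden by day $t_0$. This
leaves $\sigma_i$ fixed, so $\Gamma'_i\le2/u^0_{t_0}\le2\eta_0$ by \eqref{sched1}.

\emph{Case 3: all other $i$.} Vary only the number hidden by day $i-2k-1$. This leaves
$\sigma_i$ fixed, so
$$\Gamma_i\le\frac{2}{u^n_{i-2k-1}}\le\frac4{N_{i-2k-1}-N_{t_n-1}}.$$
By \eqref{sched1}, the corresponding $\Gamma'_i$ sum to at most $4\eta_n$ before the decoy day,
and to at most $8\eta_n$ after it.

Phase $n$ thus contributes at most $12(2k+1)\eta_n+12\eta_n=24(k+1)\eta_n$, and these bounds sum
to $\eps/(2K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
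We may assume that $A=\kappa$ and $k\ge1$. By Lemma \ref{guess}, there is a nondecreasing
unbounded $g:\N\to\N\cup\{0\}$ with
\begin{equation}\label{slow}
\sum_{i\ge t_0}K2^{(k+1)g(i)}\Gamma'_i\le\eps.
\end{equation}

On night $i$, Robin's strategy gives a distribution on the ranks $1,\dots,N_i$. Round it to a
member of a fixed finite set of distributions, within total variation distance $2^{-i}\eps$. This
changes the probability of any set of plays by at most $\eps$, and we work with the rounded
strategy.

The \emph{age word} $W_i$ lists, for the bags found on night $i$ in increasing order, the day of
arrival or the fact that the bag is very old. For each age word and each distribution in our finite
set, consider the $N_i$-ary relation which says that Robin responds with this distribution. Let
$\Phi_i$ consist of these relations, and take the Sheriff's labels from Lemma \ref{indisc}.

Until the Sheriff gives up, the distribution of the rank removed on night $i$ then depends only on
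$i$, $W_i$, and the set $J_i$ of those $y_1,\dots,y_{g(i)}$ which are in the cave. We may therefore
draw Robin's response to every triple $(i,W,J)$ in advance, independently of each other and of the
Sheriff's choices. Fix these responses.

We claim that, until the Sheriff gives up, the rank removed on night $i\ge t_0$ belongs to a list of
at most $K2^{(k+1)g(i)}$ numbers which depends only on $\sigma_i$. Choose $i'\in[i-k,i]$ such that
none of the days $i'-k+1,\dots,i'$ is a decoy day. The word $W_{i'}$ is obtained from a constant word
of known length by the insertions of these $k$ days and the removals between them. Given $\sigma_i$,
there are at most $2^k$ possibilities for the insertions. Each intermediate word has at most $3k+1$
maximal constant intervals, and the effect of a removal on the word depends only on the interval in
which it occurs. So there are at most $2^k(3k+1)^k$ possibilities for $W_{i'}$. This word, the
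records, the bits $\beta_{i'+1},\dots,\beta_i$, and the sets $J_{i'},\dots,J_i$ determine the age words
and the removed ranks up to night $i$. The claim follows.

The rank of $x$ on night $i$ is $p_i+1$. Each entry of the list is a function of $\sigma_i$, so it is
one of the ranks forbidden by (F1) with probability at most $\Gamma'_i$. By \eqref{slow}, the Sheriff
gives up because of (F1) with probability at most $\eps$. Taking (F2) and the rounding into account,
the bag $x$ stays forever with probability at least $1-3\eps$. By Fubini's theorem, the same holds for
some fixed outcome of the Sheriff's random choices. As $\eps$ was arbitrary, Robin's strategy is
almost-surely losing.
\end{proof}

\section{Some memory is necessary}\label{nomem}

Labels and randomness alone do not give Theorem \ref{main}(1). The failure of deterministic memoryless
strategies was the starting point of \cite{GGS}. For random strategies and rapidly growing $s$, a
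standard $\Delta$-system argument suffices.

\begin{prop}\label{zero}
Assume that $A$ is uncountable, $r\equiv1$, and $\sum L(i)/s(i+1)<\infty$. Then every strategy for
Robin in $RH(1,s,0,A)$ is almost-surely losing.
\end{prop}
\begin{proof}
Let $m_i=\lfloor s(i+1)/L(i)\rfloor$, and consider only $i$ so large that $m_i\ge1$. For finite sets
with $x\in X\subseteq U\subseteq A$ and $|X|=L(i)$, call $(x,X,U)$ \emph{$i$-bad} if for every set $T$
of $s(i+1)$ labels outside $U$, Robin removes $x$ from the cave $X\cup T$ on night $i+1$ with
probability greater than $1/m_i$.

Suppose that uncountably many labels $x$ begin an $i$-bad triple. By the $\Delta$-system lemma, there
are $m_i$ such triples $(x_l,X_l,U_l)$ with distinct $x_l$, such that any two of the $U_l$ meet in the
same set $R$, and $X_l\cap R$ does not depend on $l$. Extend $\bigcup X_l$, by labels outside
$\bigcup U_l$, to a set $W$ of size $L(i)+s(i+1)$. Then $W\setminus X_l$ is disjoint from $U_l$ for
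each $l$. So each $x_l$ is removed from $W$ with probability greater than $1/m_i$, which is impossible.

Thus only countably many labels begin a bad triple. Up to a late day $t$, let the Sheriff play fixed
labels other than these. Some bag $x$ of day $t$ is removed on night $t$ with probability at most
$1/s(t)$. On each later day $i+1$, he can move so that $x$ is removed that night with probability at
most $1/m_i$. Finally, $1/s(t)+\sum_{i\ge t}1/m_i$ tends to $0$.
\end{proof}

Combining this with Theorem \ref{main}, we see how much historical memory helps.

\begin{cor}
Let $A$ be infinite, and consider the assertion that for all $r$ and $s$, Robin has an almost-surely
winning strategy in $RH(r,s,k,A)$. For $k=0$, it holds exactly when $A$ is countable. For $k\ge330$, it
holds exactly when $|A|\narr$.
\end{cor}

\section{Open problems}

Our results do not say where between $0$ and $330$ the change takes place.

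\begin{prob}
What is the least $k$ for which Theorem \ref{main}(1) holds? Is there a $k$ for which the dividing
cardinal is neither $\aleph_1$ nor $\kappa(\omega)$?
\end{prob}

For memoryless strategies, there is a gap between Proposition \ref{zero} and the criterion of
\cite{GGS}.

\begin{prob}
Assume that $\sum1/L(i)<\infty$. Is it provable in ZFC that every strategy in $RH(1,s,0,\omega_1)$ is
almost-surely losing?
\end{prob}

Finally, our strategy uses randomness in only one step of each round.

\begin{prob}
Is there a constant $k$ such that for each $s$, Robin has a deterministic winning strategy in
$RH(1,s,k,[0,1])$?
\end{prob}

\end{document}
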